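\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hh}{\mathrm{H}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[4]

\begin{document}

\title{On Uniform Error Bounds for the Riccati Iteration of Discrete-Time Complex-Valued Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
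\maketitle

\begin{abstract}
We study the iteration $\cP(k)$ for the bimatrix Riccati equation of a stabilizable complex-valued linear system of order $n$ with weights $Q\geq0$ and $R>0$. Let $\cP$ be the maximal solution, $\cS=\cR+\cB^{\hh}\cP\cB$ and $\cS(k)=\cR+\cB^{\hh}\cP(k)\cB$. It is shown that, if $\cP(0)\geq\eps\cP$ with $0\leq\eps\leq1$, then
\[
\eps^{\frac{2n}{k+1}}\,\cS\leq\cS(k)\leq\frac{(k+2n)!\,(k-2n)!}{(k!)^{2}}\,\cS,\qquad k\geq2n.
\]
The upper constant does not depend on the system, the weights or the initial bimatrix, and it is the smallest possible for every $n$ and $k\geq 2n$. The exponent in the lower bound is the smallest possible when $2n$ divides $k+1$. Related bounds hold for $\cP(k)$ on all states reachable from rest, and better constants hold for normal and antilinear systems. The main step is the exact solution of an extremal problem for monic multiples of polynomials with zeros in the closed unit disc. This also gives the sharp inequality $|f(0)|\leq d\,\|f\|_{L^{2}[0,1]}$ for sums of $d$ exponentials whose exponents have nonnegative real parts.
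\end{abstract}

\section{Introduction}

In a complex-valued linear system, the next state is determined by the state, the input and their conjugates \cite{zhou-a}. Normal linear systems and antilinear systems \cite{wqls} are special cases. The linear quadratic regulation (LQR) problem for such a system leads to a bimatrix Riccati equation. Zhou \cite[Theorem 1]{zhou} proved that, for a stabilizable system with positive definite weights, the Riccati iteration started at the state weight $\cQ$ increases to the positive definite solution $\cP$. That theorem treats one initial condition and gives no error bound.

Much more is known about this iteration. Convergence from other initial conditions and stability of the gains along decreasing sequences are classical \cite{bgpk,dgg}. If $\cQ\geq\eps\cP$, the argument of relaxed dynamic programming \cite{lr} gives the geometric rate $(1-\eps)^{k}$, and refined geometric estimates can be found in \cite{dh,std}. For antilinear systems, Lin and Chiang \cite{lc} designed accelerated iterations, and extremal solutions were studied in \cite{chiang,cf}. In particular, Chiang and Fan \cite{cf} give convergence rates in terms of the closed-loop spectral radius when it is less than one, and leave the critical case for later study. All of these rates depend on the system, and they degenerate as a closed-loop pole approaches the unit circle. Worst cases of finite-horizon LQR over norm-bounded plants of unrestricted dimension were recently examined in \cite{pep}.

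In this paper we show that the iteration obeys error bounds that are uniform over \emph{all} stabilizable systems of a given order and all weights $Q\geq0$, $R>0$. The error is measured by the relative change in the cost of motions that start from rest. For motions of one step this is the relative error of $\cR+\cB^{\hh}\cP(k)\cB$, and the results read as follows.
\begin{itemize}
\item From any initial bimatrix above $\cP$, however large, the error after $k\geq2n$ steps is at most $(k+2n)!(k-2n)!/(k!)^{2}-1\sim4n^{2}/k$. This is exactly the worst case. Detectability is not needed, so the critical case is included.
\item From the initial bimatrix $\cQ\geq\eps\cP$ of \cite{zhou}, the error is at most $2n\ln(1/\eps)/(k+1)$. The number of steps needed for a given accuracy is thus logarithmic in $1/\eps$, whereas the geometric estimate gives a number linear in $1/\eps$. For this initial condition the dependence on $\eps$ cannot be removed.
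\end{itemize}
For one fixed system with $Q>0$, the geometric estimates are eventually smaller than ours. They also control the error relative to $\cP$ itself, for which no uniform rate exists (Remark \ref{rm1}).

The first result rests on an extremal problem: how small can a monic multiple of degree $k$ of a polynomial of degree $d$ be? Such minima were studied in \cite{degot} in connection with the Mahler measure. Estimates of the right order in $d^{2}/k$ are known from Tur\'{a}n's theory of power sums, through the work of Hal\'{a}sz \cite{halasz}, K\'{o}s \cite{kos} and Erd\'{e}lyi \cite{erdelyi}. We determine the exact worst case, which to our knowledge is new. As a by-product, the constant $\pi d/2$ in an inequality of \cite{erdelyi} for exponential sums is reduced to its optimal value $d$. We also treat normal, antilinear and time-delay systems. For antilinear systems the worst-case error is determined only up to an asymptotic factor of two.

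\textbf{Notation}: The symbols $A^{\#}$, $A^{\mathrm{T}}$ and $A^{\hh}$ stand for the conjugate, transpose and conjugate transpose of $A$, and $\mathrm{j}^{2}=-1$. A bimatrix acts by $\{A_{1},A_{2}\}x=A_{1}x+A_{2}^{\#}x^{\#}$ and is denoted by a calligraphic letter. We identify $\mathbf{C}^{n}$ with $\mathbf{R}^{2n}$, with inner product $\re(x^{\hh}y)$. Bimatrices are then exactly the real-linear maps, and $\{A_{1},A_{2}\}^{\hh}=\{A_{1}^{\hh},A_{2}^{\mathrm{T}}\}$ is the adjoint. Eigenvalues, ranks, determinants and inequalities of bimatrices refer to these real-linear maps. We write $|x|_{\cX}^{2}=\re(x^{\hh}\cX x)$. For a polynomial $q=\sum q_{t}z^{t}$ we write $\|q\|^{2}=\sum|q_{t}|^{2}$. Finally, for integers $k\geq d\geq1$,
\begin{equation}
\beta(d,k)=\frac{(k+d)!\,(k-d)!}{(k!)^{2}}=\prod_{i=1}^{d}\Bigl(1+\frac{d}{k-d+i}\Bigr)\leq\exp\Bigl(\frac{d^{2}}{k-d+1}\Bigr). \label{beta}
\end{equation}
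Note that $k(\beta(d,k)-1)\rightarrow d^{2}$ as $k\rightarrow\infty$.

\section{The Riccati Iteration for Complex-Valued Linear Systems}

\subsection{Problem Formulation and Known Results}

Consider the system
\begin{equation}
x(t+1)=\cA x(t)+\cB u(t),\qquad\cA=\{A_{1},A_{2}\},\quad\cB=\{B_{1},B_{2}\}, \label{sys}
\end{equation}
with $x\in\mathbf{C}^{n}$ and $u\in\mathbf{C}^{m}$. It is \emph{normal} if $A_{2}=0$, $B_{2}=0$, and \emph{antilinear} if $A_{1}=0$, $B_{1}=0$. It is \emph{stabilizable} if $\cA+\cB\cK$ has spectral radius less than one for some bimatrix $\cK$. The LQR problem is to minimize $\sum_{t\geq0}(|x(t)|_{\cQ}^{2}+|u(t)|_{\cR}^{2})$, where $\cQ=\{Q,0\}\geq0$ and $\cR=\{R,0\}>0$.

For $\cX\geq0$ define
\[
\cS_{\cX}=\cR+\cB^{\hh}\cX\cB,\qquad\cK_{\cX}=-\cS_{\cX}^{-1}\cB^{\hh}\cX\cA,\qquad\Ric(\cX)=\cQ+\cA^{\hh}\cX\cA-\cK_{\cX}^{\hh}\cS_{\cX}\cK_{\cX}.
\]
Completion of the square gives
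\begin{equation}
|x|_{\cQ}^{2}+|u|_{\cR}^{2}+|\cA x+\cB u|_{\cX}^{2}=|x|_{\Ric(\cX)}^{2}+|u-\cK_{\cX}x|_{\cS_{\cX}}^{2}. \label{square}
\end{equation}
Thus $|x|_{\Ric(\cX)}^{2}$ is the minimum of the left side over $u$. It follows that $\Ric$ preserves order, that $\Ric(c\cX)\geq c\Ric(\cX)$ for $0\leq c\leq1$, and that $\Ric(c\cX)\leq c\Ric(\cX)$ for $c\geq1$. The bimatrix Riccati equation is $\cP=\Ric(\cP)$, and the iteration under study is
\begin{equation}
\cP(k+1)=\Ric(\cP(k)),\qquad\cP(0)\geq0. \label{it}
\end{equation}
By (\ref{square}), $|x|_{\cP(k)}^{2}$ is the least cost of $k$ steps from $x$ with terminal weight $\cP(0)$.

\begin{lemma}[{\cite[Lemma 2 and Theorem 1]{zhou}}]\label{lm1}
Let (\ref{sys}) be stabilizable and $Q>0$. Then the Riccati equation has a unique solution $\cP>0$, the gain $\cK_{\cP}$ is stabilizing, and $|x(0)|_{\cP}^{2}$ is the optimal cost. If $\cP(0)=\cQ$, then $\cP(k)$ increases to $\cP$.
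\end{lemma}

For a stabilizable system with $Q\geq0$, the solutions for the weights $Q+\delta I_{n}$ decrease as $\delta\downarrow0$, since they are optimal costs. We denote their limit by $\cP$. This is the usual maximal, or strong, solution \cite{dgg}. We put
\[
\cS=\cS_{\cP},\quad\cK=\cK_{\cP},\quad\cA_{c}=\cA+\cB\cK,\quad\cS(k)=\cS_{\cP(k)},\quad\cK(k)=\cK_{\cP(k)}.
\]
By continuity, $\cP=\Ric(\cP)\geq\cQ$ and all eigenvalues of $\cA_{c}$ lie in the closed unit disc. If $Q>0$, then $\cP$ is the solution in Lemma \ref{lm1}.

To measure errors, apply an input string $\mathbf{u}=(u(0),\ldots,u(l-1))$ to (\ref{sys}) with $x(0)=0$, and let
\begin{equation}
J_{l}(\mathbf{u};\cX)=\sum_{t=0}^{l-1}\bigl(|x(t)|_{\cQ}^{2}+|u(t)|_{\cR}^{2}\bigr)+|x(l)|_{\cX}^{2}. \label{jl}
\end{equation}
Then $J_{l}(\mathbf{u};\cP)$ is the cost of moving the system from rest to $x(l)$ and regulating it afterwards, and $J_{l}(\mathbf{u};\cP(k))$ is the estimate of this cost given by the $k$th iterate. In particular, $J_{1}(u;\cX)=|u|_{\cS_{\cX}}^{2}$.

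\subsection{An Extremal Problem for Polynomials}

For a monic polynomial $p$ of degree $d$ and for $k\geq d$, let
\[
h_{k}(p)=\min\bigl\{\|q\|^{2}:q\text{ is monic of degree }k\text{ and }p\text{ divides }q\bigr\}.
\]
The minimizer is unique, so it is real when $p$ is real.

\begin{theorem}\label{th1}
If all zeros of $p$ lie in the closed unit disc, then $h_{k}(p)\leq\beta(d,k)$ for every $k\geq d$. Equality holds for $p=(z-1)^{d}$.
\end{theorem}

The value at $(z-1)^{d}$ and the Szeg\H{o} recursion in Step 1 below are classical \cite{simon}. The integration by parts in Step 2 is of the kind used for ladder relations of orthogonal polynomials \cite{iw}. The key point is Step 3, where the recursion coefficient is bounded at a maximizer of $h_{k}$.

\begin{proof}
\emph{Step 1: orthogonal polynomials.} Write $p=\prod_{i=1}^{d}(z-\lambda_{i})$ and $w=|p|^{2}$. All integrals are over $|z|=1$ with normalized arc length, and $\langle f,g\rangle=\int fg^{\#}w$. Let $\mu=k-d$ and $h=h_{k}(p)$. The minimizer is $q=p\Phi$, where $\Phi$ is monic of degree $\mu$, orthogonal to all polynomials of lower degree, and $\langle\Phi,\Phi\rangle=h$.

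Let $\Psi$ be the polynomial that equals $z^{\mu}\Phi(z)^{\#}$ on the circle. Then $\deg\Psi\leq\mu$, $\Psi(0)=1$, and $|\Psi|=|\Phi|$ on the circle. Both $z\Phi$ and $\Psi$ are orthogonal to
\[
Z=\operatorname{span}\{z,\ldots,z^{\mu}\}\qquad(Z=\{0\}\text{ if }\mu=0).
\]
Put $\alpha=\langle z\Phi,\Psi\rangle/h$. The monic polynomial $z\Phi-\alpha\Psi$ is orthogonal to $Z$ and to $\Psi$, hence to all polynomials of degree at most $\mu$. Therefore
\begin{equation}
h_{k+1}(p)=(1-|\alpha|^{2})\,h_{k}(p). \label{szego}
\end{equation}

\emph{Step 2: an identity for $\alpha$.} On Laurent polynomials let $\partial=z\,\mathrm{d}/\mathrm{d}z$. On the circle we have $\int\partial f=0$ and $\partial(f^{\#})=-(\partial f)^{\#}$. With $G=z\Phi\Psi^{\#}$, this gives
\[
0=\int\partial(Gw)=\langle\partial(z\Phi),\Psi\rangle-\langle z\Phi,\partial\Psi\rangle+\int G\,\partial w.
\]
Both $\partial(z\Phi)-(\mu+1)z\Phi$ and $\partial\Psi$ belong to $Z$. So the first term on the right is $(\mu+1)\alpha h$ and the second is zero. Moreover,
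\[
\partial w=w\sum_{i=1}^{d}(s_{i}-s_{i}^{\#}),\qquad s_{i}=\frac{z}{z-\lambda_{i}},\qquad\int Gw=\alpha h.
\]
Since $\mu+1+d=k+1$, we obtain
\begin{equation}
(k+1)\alpha h=\sum_{i=1}^{d}(U_{i}-V_{i}),\qquad U_{i}=\int Gs_{i}^{\#}w,\quad V_{i}=\int G(s_{i}-1)w. \label{ident}
\end{equation}
All integrands are bounded, even if $|\lambda_{i}|=1$, because $w$ contains the factor $|z-\lambda_{i}|^{2}$.

Fix $i$ and drop it from the notation. Let $c=\langle\Phi,1/(z-\lambda)\rangle$. If $f$ is a polynomial with $\deg f\leq\mu$, then $(f-f(\lambda))/(z-\lambda)$ is orthogonal to $\Phi$, so $\langle\Phi,f/(z-\lambda)\rangle=f(\lambda)^{\#}c$. Consequently,
\begin{equation}
U=\Psi(\lambda)^{\#}c,\qquad g:=\int\frac{|\Phi|^{2}w}{z-\lambda}=\Phi(\lambda)c^{\#},\qquad V=\lambda\Bigl\langle\frac{z\Phi}{z-\lambda},\Psi\Bigr\rangle. \label{ugv}
\end{equation}
We shall also use, for $|z|=1$ and $z\neq\lambda$,
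\begin{equation}
s+s^{\#}-1=1+2\re\frac{\lambda}{z-\lambda}=\frac{1-|\lambda|^{2}}{|z-\lambda|^{2}}\geq0. \label{poisson}
\end{equation}

\emph{Step 3: the bound at a maximizer.} The coefficients of $\Phi$ solve a linear system with a positive definite Gram matrix. Hence $\Phi$ and $h$ are smooth functions of the real and imaginary parts of $(\lambda_{1},\ldots,\lambda_{d})$, also where zeros coincide. Let one zero $\lambda$ move with velocity $\dot{\lambda}$. Since $\dot{\Phi}$ has degree less than $\mu$, it is orthogonal to $\Phi$, and so
\begin{equation}
\dot{h}=\int|\Phi|^{2}\dot{w}=-2\re(\dot{\lambda}g). \label{grad}
\end{equation}
Let $H_{k}$ be the maximum of $h_{k}$ on the compact set $\{|\lambda_{1}|\leq1,\ldots,|\lambda_{d}|\leq1\}$, and suppose that $p$ attains it. We claim that $|U-V|\leq h$ for each zero $\lambda$.

If $|\lambda|<1$, then $g=0$ by (\ref{grad}). By (\ref{ugv}), either $c=0$ or $\Phi(\lambda)=0$. In the first case $U=0$. In the second case $z\Phi/(z-\lambda)\in Z$, so $V=0$. In both cases, (\ref{poisson}) and $|G|=|\Phi|^{2}$ give
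\[
|U-V|=|U+V|=\Bigl|\int G(s+s^{\#}-1)w\Bigr|\leq\int|\Phi|^{2}(s+s^{\#}-1)w=h+2\re(\lambda g)=h.
\]

If $|\lambda|=1$, the choice $\dot{\lambda}=\pm\mathrm{j}\lambda$ in (\ref{grad}) shows that $\lambda g$ is real. The function (\ref{poisson}) now vanishes, so $V=-U$ and $h+2\re(\lambda g)=0$. Hence $|g|=h/2$. As $|\Psi(\lambda)|=|\Phi(\lambda)|$, it follows from (\ref{ugv}) that $|U-V|=2|U|=2|g|=h$.

This proves the claim, and (\ref{ident}) yields $|\alpha|\leq d/(k+1)$ at the maximizer.

\emph{Step 4: conclusion.} Applying (\ref{szego}) at a maximizer of $h_{k}$, we get
\[
H_{k+1}\geq\Bigl(1-\frac{d^{2}}{(k+1)^{2}}\Bigr)H_{k}=\frac{\beta(d,k+1)}{\beta(d,k)}H_{k}.
\]
Thus $H_{k}/\beta(d,k)$ is nondecreasing in $k$. Szeg\H{o}'s theorem \cite[Chapter 2]{simon} states that the squared norms of the monic orthogonal polynomials of a weight $w$ decrease to $\exp\int\ln w$. Here this limit is $1$, because $\int\ln|z-\lambda|=0$ for $|\lambda|\leq1$. So the continuous functions $h_{k}$ decrease to $1$ on a compact set, and Dini's theorem gives $H_{k}\rightarrow1$. Since also $\beta(d,k)\rightarrow1$, we conclude that $H_{k}\leq\beta(d,k)$.

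Finally, let $p=(z-1)^{d}$. Then $\Phi$ is real, and $g$ is real by the symmetry $z\mapsto z^{\#}$. This is all that was used in the case $|\lambda|=1$. The $d$ terms in (\ref{ident}) are therefore equal and have modulus $h$, so $|\alpha|=d/(k+1)$ for every $k$. By (\ref{szego}), $h_{k}(p)/\beta(d,k)$ does not depend on $k$, and its limit is $1$.
\end{proof}

\subsection{Uniform Error Bounds for the Iteration}

We can now give the main result. For $l\geq1$ put
\[
a_{k,l}=\eps^{\frac{2nl}{k+l}}\quad(k\geq0),\qquad b_{k,l}=\prod_{i=k}^{k+l-1}\beta(2n,i)\quad(k\geq2n).
\]

\begin{theorem}\label{th2}
Let (\ref{sys}) be stabilizable, $Q\geq0$ and $R>0$. Let $\cP(k)$ be generated by (\ref{it}) with $\cP(0)\geq\eps\cP$, where $0\leq\eps\leq1$.
\begin{enumerate}
\item For every $l\geq1$ and every input string $\mathbf{u}$ of length $l$,
\begin{equation}
a_{k,l}\,J_{l}(\mathbf{u};\cP)\leq J_{l}(\mathbf{u};\cP(k))\leq b_{k,l}\,J_{l}(\mathbf{u};\cP). \label{main}
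\end{equation}
In particular,
\begin{equation}
\eps^{\frac{2n}{k+1}}\,\cS\leq\cS(k)\leq\beta(2n,k)\,\cS. \label{mains}
\end{equation}
The lower bounds hold for $k\geq0$ and the upper bounds for $k\geq2n$.

\item If $Q>0$, then $\cP(k)\rightarrow\cP$. If in addition $\cP(1)\leq\cP(0)$, then $\cP(k)$ is nonincreasing, one may take $\eps=1$, and every gain $\cK(k)$ is stabilizing with closed-loop cost at most $|x(0)|_{\cP(k+1)}^{2}$.
\end{enumerate}
\end{theorem}

Item 2 is classical \cite{bgpk,dgg}. It is included because it turns the upper bounds of Item 1 into guarantees for the controllers $\cK(k)$. Those upper bounds come from steering the state exactly to zero, and can be viewed as a uniform version of null controllability with vanishing energy \cite{pz}.

\begin{proof}
\emph{The upper bound.} Put $v(t)=\cS^{1/2}(u(t)-\cK x(t))$ and $\cD=\cB\cS^{-1/2}$. Then $x(t+1)=\cA_{c}x(t)+\cD v(t)$. Summing (\ref{square}) with $\cX=\cP$ gives, for strings of any length $N$,
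\begin{equation}
J_{N}(\mathbf{u};\cP)=\sum_{t=0}^{N-1}|v(t)|^{2}. \label{energy}
\end{equation}
Let $\cC_{i}=[\cA_{c}^{i-1}\cD,\ldots,\cA_{c}\cD,\cD]$ and $\cW_{i}=\cC_{i}\cC_{i}^{\hh}$. The characteristic polynomial of $\cA_{c}$ is real, has degree $2n$, and has its zeros in the closed unit disc. For each $i\geq2n$, Theorem \ref{th1} and the Cayley--Hamilton theorem provide a real monic $q$ of degree $i$ with $q(\cA_{c})=0$ and $\|q\|^{2}\leq\beta(2n,i)$. For any $y$, the sequence $f(t)=\cD^{\hh}(\cA_{c}^{\hh})^{t}y$ satisfies $f(i)=-\sum_{t<i}q_{t}f(t)$. By the Cauchy--Schwarz inequality, $|f(i)|^{2}\leq(\|q\|^{2}-1)\sum_{t<i}|f(t)|^{2}$, that is,
\begin{equation}
\cW_{i+1}\leq\|q\|^{2}\,\cW_{i}. \label{gram}
\end{equation}
Using this for $i=k,\ldots,k+l-1$, we find
\[
(\cA_{c}^{k}\cC_{l})(\cA_{c}^{k}\cC_{l})^{\hh}=\cW_{k+l}-\cW_{k}\leq(b_{k,l}-1)\,\cC_{k}\cC_{k}^{\hh}.
\]
Douglas's lemma \cite{douglas} states that $MM^{\mathrm{T}}\leq cNN^{\mathrm{T}}$ implies $M=NL$ for some $L$ with $\|L\|^{2}\leq c$. Thus $\cA_{c}^{k}\cC_{l}=\cC_{k}\mathcal{L}$ with $\|\mathcal{L}\|^{2}\leq b_{k,l}-1$.

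Let $\mathbf{v}$ be the string corresponding to $\mathbf{u}$, and continue it for $k$ more steps by $-\mathcal{L}\mathbf{v}$. Call the resulting input string $\tilde{\mathbf{u}}$. Its final state is $x(l+k)=\cA_{c}^{k}\cC_{l}\mathbf{v}-\cC_{k}\mathcal{L}\mathbf{v}=0$, so the terminal weight plays no role. Since $\cP(k)$ is the least cost of $k$ steps, (\ref{energy}) gives
\[
J_{l}(\mathbf{u};\cP(k))\leq J_{l+k}(\tilde{\mathbf{u}};\cP(0))=J_{l+k}(\tilde{\mathbf{u}};\cP)=|\mathbf{v}|^{2}+|\mathcal{L}\mathbf{v}|^{2}\leq b_{k,l}\,J_{l}(\mathbf{u};\cP).
\]

\emph{The lower bound.} We may assume $\eps>0$. Let $\cX(k)$ be the iterates from $\cX(0)=\eps\cP$. Since $\Ric(\eps\cP)\geq\eps\cP$, we have $\cX(k)\leq\cX(k+1)\leq\cP$. Also $\cX(k)\leq\cP(k)$. Hence the numbers $r_{i}=\det\cS_{\cX(i)}/\det\cS$ lie in $(0,1]$ and are nondecreasing.

Let $T_{l}(\cX)>0$ be the real symmetric matrix of the form $J_{l}(\cdot\,;\cX)$. Repeated use of (\ref{square}) gives
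\[
J_{l}(\mathbf{u};\cX(k))=\sum_{t=0}^{l-1}\bigl|u(t)-\cK_{\cX(k+l-1-t)}x(t)\bigr|_{\cS_{\cX(k+l-1-t)}}^{2}.
\]
The state $x(t)$ depends only on earlier inputs, so this is a block triangular change of variables with determinant one. The same holds with $\cP$ in place of each $\cX(i)$. Therefore
\begin{equation}
\det\bigl(T_{l}(\cP)^{-1}T_{l}(\cX(k))\bigr)=r_{k}r_{k+1}\cdots r_{k+l-1}. \label{det}
\end{equation}

Let $N=k+l$. By (\ref{jl}), $\eps T_{N}(\cP)\leq T_{N}(\eps\cP)\leq T_{N}(\cP)$, and $T_{N}(\cP)-T_{N}(\eps\cP)$ has rank at most $2n$. So at most $2n$ eigenvalues of $T_{N}(\cP)^{-1}T_{N}(\eps\cP)$ differ from $1$, and they lie in $[\eps,1]$. By (\ref{det}) with $(k,l)$ replaced by $(0,N)$, we get $r_{0}\cdots r_{N-1}\geq\eps^{2n}$. The last $l$ factors are the largest, so their product is at least $\eps^{2nl/N}=a_{k,l}$.

All eigenvalues of $T_{l}(\cP)^{-1}T_{l}(\cX(k))$ lie in $(0,1]$, so each is at least their product (\ref{det}). Hence $T_{l}(\cP(k))\geq T_{l}(\cX(k))\geq a_{k,l}T_{l}(\cP)$.

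\emph{Item 2.} Using the gain $\cK$ for $k$ steps shows that $\cP(k)\leq\cP+(\cA_{c}^{k})^{\hh}\cP(0)\cA_{c}^{k}$. Also $\cP(k)\geq\Ric^{k-1}(\cQ)$ for $k\geq1$. Both bounds tend to $\cP$ by Lemma \ref{lm1}. If $\cP(1)\leq\cP(0)$, the sequence is nonincreasing, and so $\cP(0)\geq\cP$. With $u=\cK(k)x$, identity (\ref{square}) then gives
\[
|x|_{\cQ}^{2}+|u|_{\cR}^{2}+|\cA x+\cB u|_{\cP(k+1)}^{2}\leq|x|_{\cP(k+1)}^{2}.
\]
Summation along the closed loop proves the cost bound, and stability follows from $Q>0$.
\end{proof}

For the iteration of Lemma \ref{lm1}, take $\eps>0$ with $\cQ\geq\eps\cP$. Then (\ref{mains}) gives
\[
0\leq\cS-\cS(k)\leq\frac{2n\ln(1/\eps)}{k+1}\,\cS.
\]

When the system is controllable, every state can be reached from rest in $2n$ steps, and Theorem \ref{th2} controls the whole of $\cP(k)$ and $\cK(k)$. Define $\cM\geq0$ by $|x|_{\cM}^{2}=\min\{J_{2n}(\mathbf{u};0):x(2n)=x\}$.

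\begin{corollary}\label{co1}
In Theorem \ref{th2}, let (\ref{sys}) be controllable, $\eps>0$ and $k\geq2n$. Then
\[
(a_{k,2n}-1)(\cP+\cM)\leq\cP(k)-\cP\leq(b_{k,2n}-1)(\cP+\cM).
\]
Moreover, with $a=a_{k,2n+1}$ and $b=b_{k,2n+1}$,
\[
(\cK(k)-\cK)^{\hh}\cS(\cK(k)-\cK)\leq\frac{(b-a)^{2}}{4ab}(\cP+\cM).
\]
\end{corollary}

\begin{proof}
Given $x$, let $\mathbf{u}$ attain $|x|_{\cM}^{2}$. Then $J_{2n}(\mathbf{u};\cX)=|x|_{\cX+\cM}^{2}$ for every $\cX$, and the first assertion is (\ref{main}).

Let $(\cdot,\cdot)$ and $(\cdot,\cdot)_{k}$ be the real inner products of the forms $J_{2n+1}(\cdot\,;\cP)$ and $J_{2n+1}(\cdot\,;\cP(k))$. Let $\mathbf{y}$ be $\mathbf{u}$ followed by $\cK(k)x$, and let $\mathbf{e}$ be $2n$ zero inputs followed by $(\cK(k)-\cK)x$. By (\ref{square}), the last input of $\mathbf{y}$ is optimal for $\cP(k)$ and that of $\mathbf{y}-\mathbf{e}$ is optimal for $\cP$. So $(\mathbf{y},\mathbf{e})_{k}=0$ and $(\mathbf{y}-\mathbf{e},\mathbf{e})=0$. With $E=(\mathbf{e},\mathbf{e})=|(\cK(k)-\cK)x|_{\cS}^{2}$, we have $(\mathbf{y},\mathbf{e})=E$ and $(\mathbf{y},\mathbf{y})=|x|_{\cP+\cM}^{2}+E$. By (\ref{main}), the form $(\cdot,\cdot)_{k}-\frac{a+b}{2}(\cdot,\cdot)$ has norm at most $\frac{b-a}{2}$ with respect to $(\cdot,\cdot)$. Evaluating it at $\mathbf{y}$ and $\mathbf{e}$ gives $(a+b)^{2}E\leq(b-a)^{2}(|x|_{\cP+\cM}^{2}+E)$, which is the second assertion.
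\end{proof}

\begin{remark}\label{rm1}
The error cannot be bounded uniformly relative to $\cP$ alone. For the scalar normal system with $A_{1}=a\in(0,1)$, $B_{1}=0$ and $Q=1-a^{2}$, we have $\cP=1$ and $\cP(k)-1=a^{2k}(\cP(0)-1)$. This is arbitrarily slow as $a\uparrow1$. By continuity, a small $B_{1}\neq0$ gives controllable examples.
\end{remark}

\subsection{Optimality of the Bounds}

\begin{theorem}\label{th3}
Fix $n,m\geq1$.
\begin{enumerate}
\item For every $k\geq2n$, the constant $\beta(2n,k)$ in (\ref{mains}) cannot be reduced. This remains true if one requires controllability, $Q>0$ and $\cP(1)\leq\cP(0)$.

\item Let $2n$ divide $k+1$. For every sufficiently small $\eps>0$, there is a controllable system with $\cP(0)=\cQ\geq\eps\cP>0$ such that, for some $u\neq0$,
\[
|u|_{\cS(k)}^{2}\leq3\,(4n\eps)^{\frac{2n}{k+1}}\,|u|_{\cS}^{2}.
\]
Hence the exponent in (\ref{mains}) cannot be reduced for these $k$, and the iteration started at $\cQ$ has no rate that is independent of the data.
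\end{enumerate}
\end{theorem}

\begin{proof}
Let $d=2n$, $R=I_{m}$, and use real coordinates $\xi\in\mathbf{R}^{d}$ for the state. In both examples $\cB u=b\re(u_{1})$ for some $b\in\mathbf{R}^{d}$. For the first unit vector $u$ we then have $|u|_{\cS_{\cX}}^{2}=1+|b|_{\cX}^{2}$.

1. Choose $\cA$ with characteristic polynomial $(z-1)^{d}$, and choose $b$ such that $(\cA,b)$ is controllable. Inputs $u(0),\ldots,u(N-1)$ steer $b$ to $q(\cA)b$, where
\[
q=z^{N}+\sum_{t=0}^{N-1}\re(u_{1}(t))\,z^{N-1-t}.
\]
This state is zero exactly when $(z-1)^{d}$ divides $q$. By Theorem \ref{th1}, the least input energy that steers $b$ to zero in $N\geq d$ steps is $\beta(d,N)-1$.

Take $Q=\delta I_{n}$ with $\delta>0$, and $\cP(0)=c\cP$ with $c\geq1$. Then $\cP(1)\leq\cP(0)$. Fix $\delta$ and let $c\rightarrow\infty$. By (\ref{mains}), $|b|_{\cP(k)}^{2}$ stays bounded. Hence the optimal $k$-step inputs from $b$ stay bounded and, since $\cP>0$, their final states tend to zero. Every limit point of these inputs steers $b$ to zero. Therefore
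\[
\liminf_{c\rightarrow\infty}\bigl(1+|b|_{\cP(k)}^{2}\bigr)\geq\beta(d,k).
\]
On the other hand, steering $b$ to zero in $N$ steps shows that $\limsup_{\delta\downarrow0}|b|_{\cP}^{2}\leq\beta(d,N)-1$ for every $N\geq d$. Thus $1+|b|_{\cP}^{2}\rightarrow1$ as $\delta\downarrow0$, which proves Item 1.

2. Write $k+1=dr$. Define $a>0$ by $a^{-2r}=2d\eps$, and assume $\eps$ so small that $a^{2}\geq2$. Consider the controllable system
\[
\xi_{1}(t+1)=a\xi_{d}(t)+\re(u_{1}(t)),\qquad\xi_{i+1}(t+1)=\xi_{i}(t),\quad1\leq i<d,
\]
with $Q=\delta I_{n}$ and $\delta=a^{2-2r}/d$. Here $b$ is the first unit vector. The feedback $u_{1}=-a\xi_{d}$ has cost at most $(d\delta+a^{2})|\xi(0)|^{2}\leq2a^{2}|\xi(0)|^{2}$. Since $\delta=2a^{2}\eps$, we get $\cQ\geq\eps\cP$. The zero input gives
\[
|b|_{\cP(k)}^{2}\leq d\delta\sum_{i=0}^{r-1}a^{2i}\leq2.
\]
Finally, the Riccati equation implies $\cP\geq\cA^{\hh}(\cP^{-1}+bb^{\mathrm{T}})^{-1}\cA$. Taking determinants yields $1+|b|_{\cP}^{2}\geq(\det\cA)^{2}=a^{2}$. The ratio $|u|_{\cS(k)}^{2}/|u|_{\cS}^{2}$ is thus at most $3a^{-2}=3(2d\eps)^{1/r}$.
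\end{proof}

\section{The Riccati Iteration for Normal and Antilinear Systems}

Let (\ref{sys}) be normal or antilinear, and let $\cX=\{X,0\}\geq0$. Then $|\cA x+\cB u|_{\cX}^{2}$ equals
\[
(A_{1}x+B_{1}u)^{\hh}X(A_{1}x+B_{1}u)\quad\text{or}\quad(A_{2}x+B_{2}u)^{\hh}X^{\#}(A_{2}x+B_{2}u),
\]
respectively. Both are Hermitian forms in $(x,u)$. Hence $\Ric(\cX)$, $\cS_{\cX}$ and $\cK_{\cX}$ are complex-linear. By Lemma \ref{lm1} and a passage to the limit, so are $\cP$, $\cS$ and $\cK$. In the antilinear case, (\ref{it}) with $\cP(0)=\{P_{A}(0),0\}$ is the anti-Riccati iteration of \cite{zhou},
\begin{equation}
P_{A}(k+1)=Q+A_{2}^{\hh}P_{A}^{\#}(k)\bigl(I_{n}+B_{2}R^{-1}B_{2}^{\hh}P_{A}^{\#}(k)\bigr)^{-1}A_{2}, \label{anti}
\end{equation}
and $\cS(k)=\{R+B_{2}^{\hh}P_{A}^{\#}(k)B_{2},0\}$. This structure improves both constants in (\ref{mains}).

\begin{theorem}\label{th4}
Under the assumptions of Theorem \ref{th2}, the following statements hold.
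\begin{enumerate}
\item For a normal system and $k\geq n$,
\[
\eps^{\frac{n}{k+1}}\cS\leq\cS(k)\leq\beta(n,k)\,\cS,
\]
and the upper constant cannot be reduced.

\item For an antilinear system and $k\geq2n$,
\[
\eps^{\frac{n}{k+1}}\cS\leq\cS(k)\leq\beta(n,\lfloor k/2\rfloor)\,\cS,
\]
and the upper constant cannot be reduced below $\beta(n,k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow the proof of Theorem \ref{th2} with $l=1$. The map $\cS^{-1}\cS_{\cX(k)}$ is now complex-linear, so each of its eigenvalues has even multiplicity over $\mathbf{R}$. These eigenvalues lie in $(0,1]$ and their product is $r_{k}\geq\eps^{2n/(k+1)}$. Each is therefore at least $\eps^{n/(k+1)}$, which proves the lower bounds.

For the upper bounds, it suffices by (\ref{gram}) to find a monic $q$ of degree $k$ with $q(\cA_{c})=0$ and with $\|q\|^{2}$ at most the stated constant. In the normal case $\cA_{c}$ and $\cD$ are complex-linear, so the derivation of (\ref{gram}) allows complex coefficients, with $q_{t}^{\#}$ in place of $q_{t}$. We apply Theorem \ref{th1} to the characteristic polynomial of the $n\times n$ complex matrix $\cA_{c}$.

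In the antilinear case $\cA_{c}=\{0,M\}$ for some $M$, and $\cA_{c}^{2}=\{M^{\#}M,0\}$. The matrices $M^{\#}M$ and $MM^{\#}$ are conjugates of each other and have the same characteristic polynomial $\chi$. Thus $\chi$ is real of degree $n$, and its zeros lie in the closed unit disc. Theorem \ref{th1} gives a real monic multiple $q_{1}$ of $\chi$ of degree $\lfloor k/2\rfloor$ with $\|q_{1}\|^{2}\leq\beta(n,\lfloor k/2\rfloor)$. We take $q(z)=z^{k-2\lfloor k/2\rfloor}q_{1}(z^{2})$.

If the coefficient matrices, the weights and the initial matrix are real, both iterations coincide with the real Riccati iteration of order $n$. The example in Item 1 of Theorem \ref{th3}, with $d=n$, then proves the two statements on optimality.
\end{proof}

Thus, for iterations started above $\cP$, the worst relative error of $\cS(k)$ is asymptotically $4n^{2}/k$ for complex-valued systems and $n^{2}/k$ for normal systems. For antilinear systems it lies asymptotically between $n^{2}/k$ and $2n^{2}/k$. We have not determined the exact constant in this last case.

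\begin{remark}
After $i$ steps, the accelerated method of order $r$ in \cite{cf} produces the iterate $P_{A}(2r^{i})$ of (\ref{anti}). Suppose that the system is stabilizable, $Q\geq0$, $R>0$ and $\cP(0)\geq\cP$. Once $r^{i}\geq n$, Theorem \ref{th4} bounds the relative error of $R+B_{2}^{\hh}P_{A}^{\#}(2r^{i})B_{2}$ by $\beta(n,r^{i})-1\sim n^{2}r^{-i}$. For these weights and this quantity, the bound covers the critical case to which the rate in \cite{cf} does not apply.
\end{remark}

\section{Applications to Time-Delay Systems and Exponential Sums}

\subsection{Systems with One Step Delay}

Consider the real system
\begin{equation}
\xi(t+1)=A_{0}\xi(t)+A_{\mathrm{d}}\xi(t-1)+Gv(t),\qquad\xi\in\mathbf{R}^{n},\quad v\in\mathbf{R}^{2m}. \label{delay}
\end{equation}
As shown in \cite{zhou}, the state $x(t)=\xi(t)+\mathrm{j}\xi(t-1)$ turns its LQR problem into one for a system (\ref{sys}) of order $n$. So Theorem \ref{th2} applies whenever (\ref{delay}) is stabilizable. The special structure does not improve the upper constant.

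\begin{proposition}
For every $k\geq2n$, the constant $\beta(2n,k)$ in (\ref{mains}) cannot be reduced within the class of systems (\ref{delay}).
\end{proposition}

\begin{proof}
Let $N$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and let $e_{n}$ be the last unit vector. Take $A_{0}=2I_{n}+N$, $A_{\mathrm{d}}=-I_{n}$ and $G=[e_{n},0]$. The characteristic polynomial is $\det((z-1)^{2}I_{n}-zN)=(z-1)^{2n}$. At its only zero $z=1$, the matrix $[(z-1)^{2}I_{n}-zN,\,e_{n}]$ has rank $n$, so the system is controllable. The proof of Item 1 of Theorem \ref{th3} now applies.
\end{proof}

As an illustration, take $n=5$, the order of the aircraft model in \cite{zhou}, and $k=2^{14}$, which corresponds to fourteen doubling steps. By (\ref{beta}), $\beta(10,k)\leq\exp(100/16375)<1.007$. Hence, from any $\cP(0)\geq\cP$, the relative error of $\cS(k)$ is below $0.7\%$ for every stabilizable plant of this order and all weights $Q\geq0$, $R>0$.

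\subsection{A Sharp Inequality for Exponential Sums}

For sums $f$ of $d$ exponentials with imaginary exponents, the inequality $|f(0)|\leq\frac{\pi d}{2}\|f\|_{L^{2}[0,1]}$ is given in \cite{erdelyi}, improving \cite{kos}. It is also observed in \cite{erdelyi} that the constant must be at least $d$. Theorem \ref{th1} closes this gap.

\begin{corollary}
If $f(t)=\sum_{i=1}^{d}c_{i}\mathrm{e}^{\nu_{i}t}$ with $c_{i},\nu_{i}\in\mathbf{C}$ and $\re\nu_{i}\geq0$, then
\[
|f(0)|\leq d\,\|f\|_{L^{2}[0,1]}.
\]
The constant $d$ cannot be reduced, even for imaginary exponents.
\end{corollary}

\begin{proof}
For $k\geq d$, let $q$ be the minimizer in Theorem \ref{th1} for the zeros $\lambda_{i}=\mathrm{e}^{-\nu_{i}/k}$. Then
\[
\sum_{t=0}^{k}q_{t}f(1-t/k)=\sum_{i=1}^{d}c_{i}\mathrm{e}^{\nu_{i}}q(\lambda_{i})=0.
\]
Since $q_{k}=1$, the Cauchy--Schwarz inequality gives
\[
|f(0)|^{2}\leq k\bigl(\beta(d,k)-1\bigr)\cdot\frac{1}{k}\sum_{t=1}^{k}|f(t/k)|^{2}.
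\]
The inequality follows on letting $k\rightarrow\infty$.

Every polynomial of degree less than $d$ is a uniform limit on $[0,1]$ of sums with exponents $0,\mathrm{j}\tau,\ldots,(d-1)\mathrm{j}\tau$, as one sees by replacing $t$ with $(\mathrm{e}^{\mathrm{j}\tau t}-1)/(\mathrm{j}\tau)$ and letting $\tau\rightarrow0$. Expansion in Legendre polynomials shows that the maximum of $|f(0)|^{2}/\|f\|_{L^{2}[0,1]}^{2}$ over these polynomials is $\sum_{i=0}^{d-1}(2i+1)=d^{2}$.
\end{proof}

\section{Conclusion}

This paper has established error bounds for the bimatrix Riccati iteration of stabilizable complex-valued linear systems with $Q\geq0$ and $R>0$. The bounds concern the cost of motions that start from rest. They involve only the order, the number of iterations, the length of the motion, and a number $\eps$ with $\cP(0)\geq\eps\cP$. For $\cR+\cB^{\hh}\cP(k)\cB$, the best upper constant was found exactly for general complex-valued systems, normal systems and systems with one step delay, by solving an extremal problem for polynomials. The best upper constants for antilinear systems and for motions of more than one step remain to be determined.

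\end{document}
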